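\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Newton-Type Methods Cannot Beat the Discount Factor:\\ Tight Lower Bounds for the Bellman Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized policy iteration (RPI) is Newton's method for the smoothed Bellman equation, and its higher-order variants converge very quickly near the solution. Their global guarantees, however, require about $H=1/(1-\gamma)$ iterations, as value iteration does. We prove that this cost is unavoidable for all methods built from linear algebra and entrywise nonlinear maps. Such a method sees the whole model, may multiply and invert matrices for free, and is charged only for rounds of nonlinear maps. For unregularized problems with rewards in $[0,1]$, its best possible worst-case error after $k$ rounds is exactly $\gamma^{k+2}H/2$, and value iteration attains this error. Under a fixed entropy regularization, reaching the quadratic convergence region of RPI takes $H$ rounds up to logarithmic factors. We then extend the lower bound to parallel algorithms that do not use the names of the states. With one processor of unlimited power for each $d$-tuple of states, error $\varepsilon H$ on unregularized problems requires $\Omega(H\log(1/\varepsilon)/\log d)$ rounds, already on instances of polynomial size. A bound nearly linear in $H$ persists with two actions and any fixed regularizer. The results use no complexity assumption.
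\end{abstract}

\section{Introduction}

Solving the Bellman equation of a Markov decision process (MDP) is the basic computational task of reinforcement learning. Value iteration and policy iteration both reduce the error by the discount factor $\gamma$ per iteration \cite{puterman}. Their iteration bounds therefore grow with the effective horizon $H=1/(1-\gamma)$. Many attempts to lower this cost borrow from numerical analysis, among them Anderson mixing \cite{anderson}, momentum \cite{goyal} and anchoring \cite{leeryu}.

Newton's method is a natural candidate, because one linear solve carries information across the whole horizon. Policy iteration is a nonsmooth Newton method \cite{pb}. In regularized MDPs \cite{geist}, which underlie soft actor-critic \cite{sac}, the Bellman equation is smooth. Li et al.\ \cite{li} identify regularized policy iteration (RPI) with the Newton--Raphson method for this equation. They derive a local quadratic rate that is dimension-free for Shannon entropy, strengthening \cite{cen}, and they design a third-order method, T-RPI. These rates take effect only near the solution. They leave open whether a better Newton-type scheme can also get there faster.

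Existing lower bounds do not settle this question. Goyal and Grand-Cl\'ement \cite{goyal} and Lee and Ryu \cite{leeryu} treat first-order methods under a span condition, which excludes linear solves. Johnson et al.\ \cite{johnson} treat policy mirror descent and related rules that move toward the greedy action. The exponential bounds of \cite{fearnley,zhongye} concern Howard's policy iteration. Solving an MDP exactly is P-complete \cite{pt}, but this is conditional evidence and gives no rate in $\gamma$.

This paper answers the question in the negative. The main contributions are the following.
\begin{itemize}
\item We define \emph{matrix methods}, which alternate free linear algebra on the model with rounds of arbitrary entrywise maps. The class contains RPI, T-RPI, natural policy gradient, the acceleration schemes above and standard interior-point steps. We determine its minimax error on unregularized MDPs exactly: after $k$ rounds it is $\gamma^{k+2}H/2$ (Theorems~\ref{thm:matrix} and~\ref{thm:exact}). In the worst case, free linear algebra gains nothing over value iteration.

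\item We show that a fixed regularization does not remove the obstacle. Every matrix method needs $\Omega(H/\log H)$ rounds to enter the quadratic convergence region under Shannon entropy, and $\Omega(H)$ rounds under Tsallis entropy (Theorem~\ref{thm:region}). For this task RPI is optimal up to logarithmic factors.

\item We extend the lower bound to \emph{anonymous} parallel algorithms, which have a processor of unlimited power for each $d$-tuple of states. They improve on value iteration by a factor of at most $O(\log d)$ (Theorem~\ref{thm:anon}). With two actions and any fixed regularizer, there are $n$-state MDPs on which $2^{n^{\Omega(1)}}$ processors still need $n^{\Omega(1)}$ rounds (Theorem~\ref{thm:two}).
\end{itemize}

The bounds count sequential rounds, not arithmetic operations. Both models may use the names of actions but not the names of states. Remark~\ref{rem:scope} discusses this restriction.

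\section{Preliminaries}

\subsection{Regularized Markov Decision Processes}

An MDP has a set $\cS$ of $n$ states, a set of $m$ actions, rewards $r(s,a)\in[0,1]$, transition probabilities $p(s'|s,a)$ and a discount factor $\gamma\in(0,1)$. For each action $a$, we write $P_a\in\R^{\cS\times\cS}$ and $r_a\in\R^{\cS}$ for its transition matrix and reward vector.

Let $\Omega$ be a continuous, strongly convex function on the simplex $\Delta_m$, and let $\lambda\ge0$. The case $\lambda=0$ is the unregularized problem. Adding a constant to $\Omega$ changes none of the errors below, so we assume $\min\Omega=0$ and put
\[
\omega=\lambda\max_{\Delta_m}\Omega .
\]
Negative Shannon entropy has $\omega=\lambda\ln m$, and negative second-order Tsallis entropy has $\omega\le\lambda/2$. The value of a policy is
\[
v_\pi(s)=\mathbb{E}_{\pi,s}\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\lambda\Omega(\pi(\cdot|s_t))\big).
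\]
The optimal values are $v_*=\max_\pi v_\pi$ and $q_*(\cdot,a)=r_a+\gamma P_av_*$. Our normalization gives $0\le v_*\le H$.

Let $\max_\Omega(x)=\max_{p\in\Delta_m}\{\langle p,x\rangle-\lambda\Omega(p)\}$, and let $f_\Omega(q)\in\R^{\cS}$ have entries $\max_\Omega(q(s,\cdot))$. Value iteration is
\begin{equation}\label{eq:vi}
v_{j+1}=f_\Omega\big((r_a+\gamma P_av_j)_a\big).
\end{equation}
This map is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $v_*$ \cite{puterman,geist}. Accordingly, $q_*$ is the unique zero of
\[
F_\Omega(q)=\big(r_a+\gamma P_af_\Omega(q)\big)_a-q .
\]

\subsection{Newton-Type Methods}

As shown in \cite{li}, a step of RPI is
\[
\bar q=q-F_\Omega'(q)^{-1}F_\Omega(q).
\]
Regularized modified policy iteration (RMPI) replaces $-F_\Omega'(q)^{-1}$ by $\sum_{i<M}(I+F_\Omega'(q))^i$. T-RPI continues from $\bar q$ to $\bar q-F_\Omega'(q)^{-1}F_\Omega(\bar q)$. If $\Omega$ is $\mu$-strongly convex in $\|\cdot\|_1$, the quadratic and cubic rates of \cite{li} hold in the region
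\begin{equation}\label{eq:region}
\|q-q_*\|_\infty\le\frac23\,\frac{1-\gamma}{\gamma}\,\lambda\mu .
\end{equation}

All these methods alternate between linear algebra and a nonlinear map that acts on each state separately. We allow arbitrary operations of both kinds. An \emph{algebra} is a linear space of matrices that contains $I$ and is closed under products and transposition. An \emph{entrywise function} of $X_1,\dots,X_j$ is a matrix with entries $f(X_1(s,s'),\dots,X_j(s,s'))$, where $f:\R^j\to\R$ is arbitrary.

\begin{definition}[matrix method]\label{def:matrix}
Let $\cM_0$ be the algebra generated by $\one\one^\top$ and all $P_a$ and $\diag(r_a)$. Let $\cM_{k+1}$ be the algebra generated by all entrywise functions of finitely many members of $\cM_k$.

A vector is \emph{available after $k$ rounds} if it equals $X\one$ for some $X\in\cM_k$. An action value $q$ or a policy $\pi$ is available if every $q(\cdot,a)$ or $\pi(a|\cdot)$ is. A \emph{$k$-round matrix method} is any rule whose output on each MDP is available after $k$ rounds.
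\end{definition}

The definition hides no information from the method. Its step sizes, coefficients and functions $f$ may be chosen with knowledge of the whole MDP and of $q_*$.

\begin{proposition}[rounds used by Newton-type methods]\label{prop:examples}
Started from a constant vector, value iteration, RPI and RMPI use at most one round per iteration, and T-RPI uses at most two.
\end{proposition}

\begin{proof}
Suppose $x_1,\dots,x_j$ are available after $k$ rounds. Then $x_i\one^\top\in\cM_k$. For any $f$, the matrix $\diag(f(x_1,\dots,x_j))$ is an entrywise function of these matrices and $I$, so it lies in $\cM_{k+1}$.

Consequently, if $q$ is available after $k$ rounds, then $f_\Omega(q)$ and $F_\Omega(q)$ are available after $k+1$ rounds. Let $\pi$ be the regularized greedy policy of $q$. The $(a,a')$ block of $I+F_\Omega'(q)$ is $\gamma P_a\diag(\pi(a'|\cdot))$, which lies in $\cM_{k+1}$. Block matrices over $\cM_{k+1}$ form an algebra, and by the Cayley--Hamilton theorem it contains the inverses of its invertible members. This covers value iteration, RPI and RMPI. T-RPI spends one more round on $F_\Omega(\bar q)$.
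\end{proof}

\begin{remark}[further examples]
Momentum, anchoring, Anderson mixing and line searches form linear combinations, which are free. So are pseudoinverses and spectral functions of symmetric matrices, since they are polynomials in a matrix and its transpose. A natural policy gradient step costs one round. A logarithmic-barrier step for the linear program of the MDP also costs one round, because its Hessian has the form $\sum_a(I-\gamma P_a)^\top D_a(I-\gamma P_a)$ with $D_a$ diagonal. Each computation of leverage scores, as in \cite{ls}, costs one more. Temperatures may vary across states and iterations as any function of available quantities.
\end{remark}

\section{A Family of Hard Bellman Equations}

A hard instance must meet two opposing demands. The optimal values must carry a signal through many layers with almost no loss. Linear operations must lose the same signal completely at every layer. We meet both demands with lines over a finite field. The mechanism comes from algebraic interactive proofs \cite{lfkn,gkr}, in which a false claim remains false under a random challenge. The link between such proofs and MDPs goes back to Condon \cite{condon}.

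\begin{definition}[line MDP]\label{def:line}
Let $\F$ be the field with $m=2^b$ elements, let $T\ge2$, and let $Z$ be a finite set. A \emph{cell} is a pair $\tau=(t,z)$ with $0\le t\le T$ and $z\in Z$. We call $t$ its \emph{layer}. A \emph{wiring} assigns to each cell $\tau$ of layer $t\ge1$ distinct \emph{children} $\tau_c$, $c\in\F$, in layer $t-1$.

The states are the triples $(\tau,y,\sigma)$ with $y,\sigma\in\F$, and the actions are the elements of $\F$. A state of layer $0$ is absorbing, with reward $1$ if $y=0$ and reward $0$ otherwise. In the other layers the reward is $0$, and action $a$ leads from $(\tau,y,\sigma)$ to
\begin{equation}\label{eq:step}
(\tau_c,\ \sigma+a+cy,\ \sigma'),
\end{equation}
where $c$ and $\sigma'$ are independent and uniform in $\F$.
\end{definition}

The next proposition shows that an algorithm must tell apart the states of a cell. Define
\begin{equation}\label{eq:G}
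G_t=H\Big[\Big(1-\frac tm\Big)\gamma^t-\omega(1-\gamma^t)\Big].
\end{equation}
Since $1-\gamma^t\le t/H$, we have
\begin{equation}\label{eq:Glow}
G_t\ge H-\frac{t}{m}H-(1+\omega)t .
\end{equation}

\begin{proposition}[value gap within a cell]\label{prop:gap}
Let $\tau$ be a cell of layer $t\ge1$, under any wiring.
\begin{enumerate}
\item If $q(\cdot,0)$ is constant on $\tau$, then $\|q-q_*\|_\infty\ge G_t/2$.
\item If $\pi(\cdot|s)$ is the same for all states $s$ of $\tau$, then $\|v_*-v_\pi\|_\infty\ge G_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a state \emph{marked} if $y=0$. At a marked state, the action $a=\sigma$ leads to a marked state. Playing it down to layer $0$, and playing a minimizer of $\Omega$ there, gives
\begin{equation}\label{eq:marked}
v_*(s)\ge H[\gamma^j-\omega(1-\gamma^j)]
\end{equation}
for every marked state $s$ of layer $j$.

At an unmarked state, $\sigma+a+cy$ is uniform for every $a$. Under any policy, a trajectory from an unmarked state of layer $j$ therefore meets a marked state with probability at most $j/m$. The penalties are nonnegative, so such a state has
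\begin{equation}\label{eq:unmarked}
v_*(s)\le H\gamma^j\,j/m .
\end{equation}

Action $0$ leads from $(\tau,0,0)$ to a marked state and from $(\tau,0,1)$ to an unmarked state. By \eqref{eq:marked} and \eqref{eq:unmarked} with $j=t-1$, the two optimal action values differ by at least $G_t$. This proves the first claim.

For the second, choose $\sigma$ such that $\pi$ plays the action $\sigma$ on $\tau$ with probability at most $1/m$. From $(\tau,0,\sigma)$, every other action leads to an unmarked state. Hence $v_\pi(\tau,0,\sigma)\le H\gamma^t\,t/m$. Comparing with \eqref{eq:marked} for $j=t$ completes the proof.
\end{proof}

\section{Optimal Rate of Matrix Methods}

In this section we take $Z=\F^2$ and the \emph{affine wiring}
\[
(t,(z_1,z_2))_c=(t-1,(c,\,z_1+cz_2)).
\]
The MDP has $n=(T+1)m^4$ states. Two distinct cells of the same layer have at most one common child, because two distinct affine functions of $c$ agree at most once.

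\subsection{One Layer per Round}

The key step is to find a basis in which all of $\cM_k$ is block diagonal. Let $\Tr:\F\to\F_2$ be the trace. For a cell $\tau$ and a \emph{frequency} $u=(\alpha,\beta)\in\F^2$, define $\chi_{\tau,u}\in\R^{\cS}$ by
\[
\chi_{\tau,u}(\tau,y,\sigma)=(-1)^{\Tr(\alpha y+\beta\sigma)},
\]
with value $0$ outside $\tau$. These vectors form an orthogonal basis.

If $\tau$ has layer at least $1$ and $u\ne0$, the \emph{label} of $(\tau,u)$ is
\[
(\tau,\alpha)\ \text{ if }\beta=0,\qquad(\tau_{\alpha/\beta},\beta)\ \text{ if }\beta\ne0 .
\]
Let $\ell_k(\tau,u)$ be this label when the cell in the label has layer greater than $k$. In all other cases, including $u=0$ and cells $\tau$ of layer $0$, put $\ell_k(\tau,u)=0$. Three facts are immediate.
\begin{enumerate}
\item[(i)] If $\tau$ has layer at most $k$, then $\ell_k(\tau,\cdot)\equiv0$.
\item[(ii)] If $\tau$ has layer at least $k+2$, then $\ell_k(\tau,\cdot)$ is injective and vanishes only at $u=0$.
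\item[(iii)] Pairs with equal $\ell_k$ have equal $\ell_{k+1}$.
\end{enumerate}
Let $\cN_k$ consist of the matrices $X$ such that
\[
\chi_{\tau,u}^\top X\chi_{\tau',u'}=0\quad\text{whenever}\quad\ell_k(\tau,u)\ne\ell_k(\tau',u').
\]
These are the block-diagonal matrices for a partition of an orthogonal basis, so $\cN_k$ is an algebra.

\begin{lemma}[the model preserves labels]\label{lem:base}
$\cM_0\subseteq\cN_0$.
\end{lemma}

\begin{proof}
It suffices to check the generators. The vector $\one=\sum_\tau\chi_{\tau,0}$ involves only basis vectors with $\ell_0=0$, so $\one\one^\top\in\cN_0$. The matrices $\diag(r_a)$ are supported on layer $0$, and so is the part of $P_a$ formed by its rows in layer $0$. They lie in $\cN_0$ by (i).

Now consider the rows of $P_a$ in a cell $\tau$ of layer at least $1$. By \eqref{eq:step}, the restriction of $P_a\chi_{\tau',(\alpha,\beta)}$ to $\tau$ vanishes unless $\beta=0$ and $\tau'=\tau_c$ for some $c$. In that case it equals
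\[
\frac1m(-1)^{\Tr(\alpha a)}\chi_{\tau,(\alpha c,\alpha)} .
\]
By definition, $\ell_0(\tau,(\alpha c,\alpha))=\ell_0(\tau_c,(\alpha,0))$.
\end{proof}

\begin{lemma}[effect of one round]\label{lem:round}
Every entrywise function of members of $\cN_k$ lies in $\cN_{k+1}$.
\end{lemma}

\begin{proof}
Fix cells $\tau,\tau'$ with layers $t,t'$. By symmetry, assume $t\ge t'$. Put
\[
R_k=\{(u,u'):\ell_k(\tau,u)=\ell_k(\tau',u')\},
\]
and let $\langle R_k\rangle$ be the additive group that it generates. The $(\tau,\tau')$ block of a member of $\cN_k$ is a function on $\F^2\times\F^2$ with Fourier support in $R_k$. It is therefore invariant under translation by the annihilator of $\langle R_k\rangle$. An entrywise function of such blocks has the same invariance, so its Fourier support lies in $\langle R_k\rangle$. It remains to prove $\langle R_k\rangle\subseteq R_{k+1}$.

\emph{Case $t\le k+1$.} By (i), $R_{k+1}$ contains all pairs.

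\emph{Case $t'\ge k+2$.} By (iii), it suffices to show that $R_k$ is a group. If $\tau=\tau'$, it is the diagonal by (ii). Otherwise at most one cell occurs in labels of both $\tau$ and $\tau'$. If this cell is a common child $\tau_c=\tau'_{c'}$, then
\[
R_k=\{((\alpha c,\alpha),(\alpha c',\alpha)):\alpha\in\F\}.
\]
If it is $\tau'=\tau_c$, then $R_k=\{((\alpha c,\alpha),(\alpha,0)):\alpha\in\F\}$. If there is no such cell, then $R_k=\{(0,0)\}$. Each of these sets is a group.

\emph{Case $t\ge k+2$ and $t'\le k+1$.} A nonzero value of $\ell_k(\tau',\cdot)$ can involve only the cell $\tau'$. If $\tau'$ is not a child of $\tau$, then (ii) gives $u=0$ for all $(u,u')\in R_k$. If $\tau'=\tau_c$, then $u$ lies in the group $\{(\alpha c,\alpha):\alpha\in\F\}$. The same restriction on $u$ holds throughout $\langle R_k\rangle$, and it implies $\ell_{k+1}(\tau,u)=0$. By (i), we also have $\ell_{k+1}(\tau',u')=0$.
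\end{proof}

\begin{theorem}[lower bound for matrix methods]\label{thm:matrix}
Consider the line MDP with the affine wiring, with any $\gamma$, $\Omega$ and $\lambda$. For $0\le k\le T-2$, every $q$ and $\pi$ available after $k$ rounds satisfy
\[
\|q-q_*\|_\infty\ge\tfrac12G_{k+2},\qquad\|v_*-v_\pi\|_\infty\ge G_{k+2}.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:base} and~\ref{lem:round} give $\cM_k\subseteq\cN_k$ by induction. An available vector $X\one$ is therefore a combination of basis vectors with $\ell_k=0$. By (ii), it is constant on each cell of layer $k+2$. Apply Proposition~\ref{prop:gap}.
\end{proof}

\subsection{Minimax Error and the Quadratic Convergence Region}

For a family of regularizers, one for each $m$, define
\[
\mathcal{E}_k(\gamma,\lambda)=\sup_{\text{MDP}}\ \inf_{q}\ \|q-q_*\|_\infty .
\]
The supremum is over finite MDPs with discount factor $\gamma$ and rewards in $[0,1]$. The infimum is over the $q$ available after $k$ rounds.

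\begin{theorem}[exact minimax error]\label{thm:exact}
For every $k\ge0$ and $\gamma\in(0,1)$,
\[
\mathcal{E}_k(\gamma,0)=\frac{\gamma^{k+2}}{2(1-\gamma)},
\]
and value iteration attains this bound. The same quantity bounds $\mathcal{E}_k(\gamma,\lambda)$ from above for all $\lambda$, and it is the limit of $\mathcal{E}_k(\gamma,\lambda)$ as $\lambda\to0$.
\end{theorem}

\begin{proof}
Run \eqref{eq:vi} from $v_0=(H/2)\one$, which has error at most $H/2$. The entry $v_1(s)$ is a function of $r(s,\cdot)$ alone. On a finite set every function agrees with a polynomial, so $\diag(v_1)$ is a polynomial in the matrices $\diag(r_a)$. Thus $v_1$ is available after $0$ rounds, and $v_{k+1}$ after $k$ rounds. So is $q=(r_a+\gamma P_av_{k+1})_a$, whose error is at most $\gamma^{k+2}H/2$.

For the lower bounds, apply Theorem~\ref{thm:matrix} with $T=k+2$. In \eqref{eq:G}, set $\lambda=0$ or let $\lambda\to0$, and then let $m\to\infty$.
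\end{proof}

In particular, a method that uses $j$ rounds per iteration has no global rate better than $\gamma^j$ that is uniform in the MDP and in $\lambda$. This holds whatever its local order of convergence. We next keep $\lambda$ fixed, as in \cite{li}.

\begin{theorem}[cost of reaching the quadratic region]\label{thm:region}
Let $\lambda>0$, and put
\[
T=\Big\lfloor\frac{H}{8(1+\lambda\ln(2H))}\Big\rfloor\quad\text{or}\quad T=\Big\lfloor\frac{H}{8(1+\lambda)}\Big\rfloor
\]
for Shannon or Tsallis entropy, respectively. Suppose $T\ge2$. There is an MDP with $O(H^5)$ states and at most $2H$ actions on which every $q$ available after $T-2$ rounds has $\|q-q_*\|_\infty\ge3H/8$. No such $q$ lies in the region \eqref{eq:region}.
\end{theorem}

\begin{proof}
Choose the power of two $m$ with $8T\le m<16T$. Then $m\le2H$, so $(1+\omega)T\le H/8$ in both cases. By \eqref{eq:Glow}, $G_T\ge3H/4$, and Theorem~\ref{thm:matrix} gives the error bound. Both entropies have $\mu\le1$, and $T\ge2$ implies $H\ge16(1+\lambda)$. The radius in \eqref{eq:region} is therefore less than $1$, while $3H/8\ge6$.
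\end{proof}

The constant guess $q\equiv H/2$ already has error at most $H/2$. In the other direction, RPI converges globally at rate $\gamma$ \cite{geist}. For fixed $\lambda$, it enters \eqref{eq:region} within $O(H\log H)$ iterations from $q=0$ on every MDP with at most $2H$ actions. Theorem~\ref{thm:region} is thus tight up to logarithmic factors.

\textbf{Comparison with Prior Art.}
The first-order lower bounds of \cite{goyal,leeryu} hold already for policy evaluation, which one linear solve completes. The closest result that allows exact evaluation is \cite[Theorem~4.2]{johnson}. It shows that policy mirror descent, from a suitable initial policy, can retain a fraction $\gamma^k/2$ of its initial error. Our results go further in three respects.
\begin{enumerate}
\item \emph{Methods covered.} We prescribe no update rule, and the method may compute with the transition matrices themselves.
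\item \emph{Sharpness.} Theorem~\ref{thm:exact} gives the minimax error exactly, for every $k$ and $\gamma$.
\item \emph{Regularization.} Theorem~\ref{thm:region} applies to the smoothed equation at a fixed temperature.
\end{enumerate}
The alternation in Definition~\ref{def:matrix} is essentially the walk refinement that Lichter, Ponomarenko and Schweitzer \cite{lps} introduced for graph isomorphism. They show that it can need linearly many rounds, using F\"urer's version \cite{furer} of the graphs of Cai, F\"urer and Immerman \cite{cfi}. The new ingredient here is an instance whose indistinguishable states have optimal values almost as far apart as the contraction property permits.

\section{Extension to Anonymous Parallel Algorithms}

Matrix methods store one number per pair of states in each array. One might hope to gain from derivative tensors of higher order, or from examining large groups of states at once. This section shows that the gain is at most logarithmic in the size of the groups.

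\subsection{The Model and Its Invariances}

\begin{definition}[anonymous algorithm]\label{def:anon}
An anonymous algorithm of \emph{order} $d\ge2$ has a processor for each tuple $\bs=(s_1,\dots,s_d)\in\cS^d$. Its initial memory $X_0(\bs)$ records which $s_i$ are equal, together with all $r(s_i,a)$ and $p(s_j|s_i,a)$.

In round $k+1$, the memory $X_{k+1}(\bs)$ is an arbitrary function, common to all processors, of the multiset
\[
\big\{\!\!\big\{\,\big(X_k(\bs'),\ \{(i,j):s_i=s'_j\}\big):\bs'\in\cS^d\,\big\}\!\!\big\}.
\]
After $k$ rounds, the output $q(s,\cdot)$ or $\pi(\cdot|s)$ is a function of $X_k(s,\dots,s)$.
\end{definition}

Every processor reads every memory in every round. Memory and local computation are unlimited, and the functions may be tailored to the MDP. Order $2$ performs a step of value iteration in two rounds, and order $3$ multiplies matrices in a constant number of rounds. The model is a parallel form of the Weisfeiler--Leman algorithm \cite{cfi}. It is motivated by the theorem of Anderson and Dawar that gates of polynomial-size symmetric circuits have supports of bounded size \cite{ad}.

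We first reduce the analysis to linear algebra over $\F$. Give each cell $\tau$ two variables $y_\tau$ and $\sigma_\tau$. A \emph{form} is an $\F$-linear combination of the variables. Its \emph{support} is the set of cells that have a nonzero coefficient. An \emph{edge} $e=(\tau,c)$ joins its \emph{parent} $\tau$ to the child $\tau_c$ and carries the form
\[
w_e=\sigma_\tau+c\,y_\tau+y_{\tau_c}.
\]
Let $\cL_0$ consist of all $w_e$ and of the forms $y_\tau$ with $\tau$ in layer $0$. For a set $U$ of cells, define recursively
\begin{align*}
\Lambda_k(U)&=\operatorname{span}\{w\in\cL_k:\supp w\subseteq U\},\\
\cL_{k+1}&=\textstyle\bigcup_{|U|\le d}\Lambda_k(U).
\end{align*}
A \emph{shift} on $U$ is an element $\xi\in(\F^2)^U$. It acts on a state of a cell $\tau\in U$ by adding $\xi_\tau$ to $(y,\sigma)$.

\begin{lemma}[invariance under shifts]\label{lem:shift}
Consider a line MDP with any wiring. Let $U$ be the set of cells of a tuple $\bs$, and let $\xi$ be a shift on $U$ at which every form of $\Lambda_k(U)$ vanishes. Then $X_k(\bs+\xi)=X_k(\bs)$.
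\end{lemma}

\begin{proof}
We use induction on $k$. Let $k=0$. Shifts preserve equalities between states, and hence the transitions of layer $0$. The forms $y_\tau$ of layer $0$ vanish at $\xi$, so rewards are preserved. The probability of moving from $(\tau,y,\sigma)$ to $(\tau_c,y',\sigma')$ under $a$ is $m^{-2}$ if $\sigma+cy+y'=a$, and $0$ otherwise. It is preserved because $w_{(\tau,c)}$ vanishes at $\xi$.

Now suppose that $\Lambda_{k+1}(U)$ vanishes at $\xi$. Fix a $d$-tuple of cells, and let $U'$ be the set of its entries. A form of $\Lambda_k(U')$ that is supported in $U\cap U'$ belongs to $\Lambda_{k+1}(U)$, so it vanishes at $\xi$. By linear duality, the restriction of $\xi$ to $U\cap U'$ extends to a shift $\xi'$ on $U'$ at which $\Lambda_k(U')$ vanishes.

The map $\bs'\mapsto\bs'+\xi'$ permutes the tuples with the chosen cells, and it preserves $X_k$ by induction. Since $\xi$ and $\xi'$ agree on common cells, the equalities between $\bs+\xi$ and $\bs'+\xi'$ are those between $\bs$ and $\bs'$. Doing this for every $d$-tuple of cells shows that $\bs$ and $\bs+\xi$ read the same multiset.
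\end{proof}

\subsection{Sparse Wirings}

We now choose a wiring under which the sets $\cL_k$ reach the upper layers slowly. Put
\[
K=48d^2,\qquad L=\lceil12\ln(4d)\rceil .
\]
Then $L\ge25$ and $(11/12)^L\le1/(4d)$. Call a wiring \emph{sparse} if every nonempty set $E$ of at most $K$ edges touches more than $\frac{11}{12}|E|$ cells.

\begin{lemma}[existence of sparse wirings]\label{lem:sparse}
If $m>T$, there is a sparse wiring whose line MDP has $O(m^{38}d^{24})$ states.
\end{lemma}

\begin{proof}
Let $N=(3m^2)^{11}(3mK)^{12}$ and $Z=\F\times\{1,\dots,N\}$. There are at most $m^2N$ cells. Give the child $\tau_c$ the position $(c,\nu)$, with $\nu$ uniform and independent for each edge. The children of a cell are then distinct.

If sparsity fails, some set of $j\le K$ cells contains both ends of $i=\lceil12j/11\rceil$ edges. For a fixed set, this has probability at most
\[
\binom{jm}{i}\Big(\frac KN\Big)^i\le\Big(\frac{3mK}N\Big)^i\le\Big(\frac{3mK}N\Big)^{12j/11}.
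\]
There are at most $(m^2N)^j$ such sets, and $m^2N(3mK/N)^{12/11}=1/3$. The failure probability is thus at most $\sum_{j\ge1}3^{-j}<1$. The number of states is at most $m^4N$.
\end{proof}

For edge weights $\theta=(\theta_e)$ in $\F$, write $w_\theta=\sum_e\theta_ew_e$, and let $|\theta|$ be the number of nonzero weights.

\begin{lemma}[limited cancellation]\label{lem:expand}
For a sparse wiring and $1\le|\theta|\le K$,
\[
|\supp w_\theta|\ge\max\{2,\ |\theta|/12\}.
\]
\end{lemma}

\begin{proof}
Let $E$ be the set of edges of nonzero weight and $V$ the set of cells they touch. Degrees and parents refer to this graph, which has no parallel edges. Call a cell of $V$ \emph{silent} if it is outside $\supp w_\theta$.

A cell of degree $1$ is not silent. A silent parent has at least two outgoing edges, since the coefficient of its variable $\sigma$ vanishes. If it had no other edges, the two weights would be equal, and the coefficient of its variable $y$ would be $(c+c')\theta_e\ne0$. So silent cells have degree at least $2$, and silent parents have degree at least $3$.

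Let each silent cell spread one unit of charge evenly over its edges. An edge receives at most $\frac13+\frac12$, so at most $\frac56|E|$ cells are silent. Sparsity gives $|\supp w_\theta|>|E|/12$.

Suppose the support is a single cell $\tau$. Then $|E|\le11$, and sparsity forces $|V|\ge|E|$. If there are $p$ silent parents, summing degrees gives
\[
2|V|\ge2|E|\ge\deg\tau+2(|V|-1)+p,
\]
so $\deg\tau+p\le2$. If $p=0$, then $\tau$ is the only parent, and its children are silent cells of degree $1$, which is impossible. If $p=1$, then $\deg\tau=1$. The silent parent has at least two neighbors other than $\tau$. They are silent and are not parents, so each needs a second edge, which must come from $\tau$. This contradicts $\deg\tau=1$.
\end{proof}

\begin{lemma}[slow propagation]\label{lem:slow}
For a sparse wiring, $\Lambda_k(\{\tau\})=\{0\}$ for every cell $\tau$ of layer at least $(k+2)L$.
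\end{lemma}

\begin{proof}
We begin with a truncation estimate. Suppose that a form $w$ agrees with $w_\theta$ on all layers above $t$, where $|\theta|\le K$. For $j\ge t$, let $\theta^j$ keep only the edges whose parent lies above layer $j$, and put $h_j=|\theta^j|$. The form $w_{\theta^j}$ agrees with $w$ above layer $j$ and vanishes below layer $j$. In layer $j$ it involves at most $h_j-h_{j+1}$ cells. Hence
\begin{equation}\label{eq:trunc}
|\supp w_{\theta^j}|\le|\supp w|+h_j-h_{j+1}.
\end{equation}
By Lemma~\ref{lem:expand}, the left side is at least $h_j/12$. Therefore $h_{j+1}\le\frac{11}{12}h_j+|\supp w|$, and $L$ such steps give
\begin{equation}\label{eq:decay}
h_{t+L}\le12\,|\supp w|+\frac{|\theta|}{4d}.
\end{equation}

We claim that every $w\in\cL_k$ agrees above layer $kL$ with some $w_\theta$ such that $|\theta|\le24d$. This is clear for $k=0$. A form $w\in\cL_{k+1}$ is supported on at most $d$ cells. It is a combination of at most $2d$ members of $\cL_k$, because $\dim\Lambda_k(U)\le2d$. By induction, it agrees above layer $kL$ with some $w_\theta$ such that $|\theta|\le48d^2=K$. By \eqref{eq:decay}, the truncation $\theta^{(k+1)L}$ has at most $24d$ edges. This proves the claim.

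Finally, suppose that some $w\in\cL_k$ has support $\{\tau\}$. Take $\theta$ from the claim. By \eqref{eq:decay}, $h_{(k+1)L}\le12+6=18$. For $(k+1)L\le j<(k+2)L$, the form $w_{\theta^j}$ is nonzero at $\tau$. By Lemma~\ref{lem:expand}, its support has at least two cells, so \eqref{eq:trunc} gives $h_{j+1}\le h_j-1$. This cannot happen $L\ge25$ times in a row.
\end{proof}

\subsection{Round Complexity}

\begin{theorem}[lower bound for anonymous algorithms]\label{thm:anon}
Let $d\ge2$ and $T\ge2$, and let $m>T$ be a power of two. There is an MDP with $m$ actions and $(md)^{O(1)}$ states that has the following property for all $\gamma$, $\Omega$ and $\lambda$. If $t=(k+2)L\le T$, the output of every $k$-round anonymous algorithm of order $d$ satisfies
\[
\|q-q_*\|_\infty\ge\tfrac12G_t,\qquad\|v_*-v_\pi\|_\infty\ge G_t .
\]
In particular, let $\lambda=0$ and $0<\varepsilon<1/4$. Guaranteeing $\|q-q_*\|_\infty\le\varepsilon H$ requires
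\begin{equation}\label{eq:rounds}
k\ge\frac{(H-1)\ln(1/(4\varepsilon))}{\lceil12\ln(4d)\rceil}-2
\end{equation}
rounds, even on MDPs of size polynomial in $H$, $d$ and $\ln(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Take the wiring of Lemma~\ref{lem:sparse} and a cell $\tau$ of layer $t$. By Lemmas~\ref{lem:shift} and~\ref{lem:slow}, $X_k(s,\dots,s)$ is invariant under all shifts of $\tau$. The output is thus constant on $\tau$, and Proposition~\ref{prop:gap} applies.

Suppose that \eqref{eq:rounds} fails, so that $t<(H-1)\ln(1/(4\varepsilon))$. Since $\ln(1/\gamma)\le1/(H-1)$, we get $\gamma^t>4\varepsilon$. With $T=t$ and $2t\le m<4t$, the error is at least $H\gamma^t/4>\varepsilon H$.
\end{proof}

Value iteration reaches this accuracy in $O(H\ln(1/\varepsilon))$ rounds. For fixed $d$, $\varepsilon\le1/8$ and large $H$, the bound \eqref{eq:rounds} is therefore tight up to a constant factor. The last theorem shows that neither many actions nor a small temperature is needed.

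\begin{theorem}[two actions and a fixed regularizer]\label{thm:two}
Fix a regularizer on $\Delta_2$ and $\lambda\ge0$. Let $d\ge2$, and suppose that
\[
T=\Big\lfloor\frac{H}{8(1+\omega)\log_2(2H)}\Big\rfloor\ge2L .
\]
There is a two-action MDP with $(Hd)^{O(1)}$ states on which every anonymous algorithm of order $d$ has $\|q-q_*\|_\infty\ge3H/8$ after any $k\le T/L-2$ rounds.
\end{theorem}

\begin{proof}
Take a field $\F$ of size $2^b$ with $8T\le2^b<16T$, so that $b\le\log_2(2H)$. Take a sparse wiring over $\F$ and a basis $g_1,\dots,g_b$ of $\F$ over $\F_2$. We let the controller enter its field element one bit at a time.

The states are $(\tau,y,\sigma,i)$ with $1\le i\le b$. Rewards and layer $0$ are as in Definition~\ref{def:line}. In the other layers, action $a\in\{0,1\}$ leads to
\[
\begin{cases}
(\tau,\ y,\ \sigma+ag_i,\ i+1),&i<b,\\
(\tau_c,\ \sigma+ag_b+cy,\ \sigma',\ 1),&i=b,
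\end{cases}
\]
with $c$ and $\sigma'$ independent and uniform. Let shifts leave $i$ unchanged. They preserve the new transitions inside a cell, so the proof of Lemma~\ref{lem:shift} still applies. By Lemma~\ref{lem:slow}, the algorithm has the same output at $(\tau,0,0,b)$ and $(\tau,0,1,b)$ when $\tau$ has layer $T$.

Consider action $0$ at these two states. From the first, the controller can keep $y=0$ and reach layer $0$ within $bT$ steps. The optimal action value is at least $H-(1+\omega)bT\ge7H/8$. From the second, the next state has $y=1$, and $y$ later becomes $0$ with probability at most $T/2^b\le1/8$. The optimal action value is at most $H/8$. One of the two errors is therefore at least $3H/8$.
\end{proof}

Taking $d=\lceil H\rceil$ gives $n=H^{O(1)}$ states and a lower bound of order $H/\log^2H$. Thus $2^{n^{\Omega(1)}}$ anonymous processors need $n^{\Omega(1)}$ rounds, even to lower the trivial error $H/2$ below $3H/8$.

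\textbf{Comparison with Prior Art.}
Earlier evidence that planning is sequential rests on unproved separations of complexity classes \cite{pt,serial}. Theorems~\ref{thm:anon} and~\ref{thm:two} are unconditional, hold at constant relative accuracy, and determine the dependence on $H$ up to logarithmic factors. Their proofs adapt known tools. Hiding information by linear shifts originates in \cite{cfi}. Systems of linear equations yield round lower bounds for the Weisfeiler--Leman algorithm in \cite{bn} and inapproximability in counting logic in \cite{atserias}. Lemma~\ref{lem:expand} is a boundary expansion argument of the kind used in proof complexity \cite{bw,kmow}. We know of no earlier use of these tools to bound convergence rates in dynamic programming.

\begin{remark}[scope]\label{rem:scope}
The results do not cover algorithms that distinguish states by name, for instance through a sweep in index order or independent random initial values. Some restriction is hard to avoid. With names and unlimited local computation, one round suffices. A superpolylogarithmic depth bound against all polynomial-size circuits would separate P from NC. The results also give no lower bound on total work, since backward induction solves a line MDP in one sequential pass.
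\end{remark}

\section{Conclusion}

We determined how much Newton-type methods can accelerate dynamic programming in the worst case. For unregularized MDPs, value iteration is exactly minimax optimal among matrix methods. Under a fixed entropy regularization, every matrix method needs nearly $1/(1-\gamma)$ rounds before the local rates of RPI and T-RPI take effect. Anonymous algorithms with many more processors gain only logarithmic factors. Within these models, a substantially faster global rate must therefore depend on the size of the MDP or on additional structure. It remains open to close the logarithmic gap at fixed temperature and to find the sharp dependence on the number of states.

\end{document}
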